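# Limits on Learning the Effect among Likely Compliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kennedy, Balakrishnan and G'Sell proposed studying the treatment effect among the subjects with the highest compliance scores. They showed that it is identified up to an interval whose length $\ell$ shrinks as the instrument gets sharper. We ask how much of this precision data can deliver when the instrument propensity is known. With non-atomic covariates and no smoothness assumption, we find, at every population, the shortest possible limit of a uniformly valid confidence interval. Its length lies between $\ell$ and $4\ell$, and both constants are attained. We then assume an $s$-Hölder score, $d$ covariates with a regular density, and a margin exponent $\alpha\le1$ with $\alpha s<d$. The minimax rate for the identified bounds is exactly $\{(\log n/n)^{s/(2s+d)}/\log n\}^\alpha$. In this model we also determine, outside a polylogarithmic window, the best trade-off between bound length and estimation error over all population subgroups of the same size.

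## 1. Introduction

Under monotonicity, an instrument identifies the average effect among compliers (Imbens and Angrist, 1994). No subject can be recognized as a complier from the data, so it is hard to say to whom this effect applies.

Kennedy, Balakrishnan and G'Sell (2020), henceforth KBG, offered a remedy. They rank subjects by their probability of complying given covariates, and keep a top group as large as the complier population. Among covariate subgroups of that size, this one has the shortest bounds on its average effect. The length is $\ell=(1-\mu)(1-\psi)$, where $\mu$ is the strength of the instrument and $\psi$ is its sharpness. Bounds on the overall effect have length $1-\mu$, so any positive sharpness appears to be a gain.

However, the top group must itself be learned. KBG control the resulting error with a margin condition and an accurate estimate of the score. As alternatives they suggest widening the bounds or smoothing the target. We study the limits of all three approaches.

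### 1.1 Motivating Example

Let $X$ be uniform on $[0,1]$. Let the compliance probability be $0.2$ on the left half and $0.8$ on the right half, and let the potential outcomes be fair coins. Then $\mu=0.5$ and $\psi=0.6$. The bounds are $\pm0.25$ for the overall effect and $\pm0.1$ for the top group, which is the right half.

Now suppose each half is a fine mosaic of two kinds of covariate values. On the right, 60% have score one and 40% have a score just below $1/2$. On the left, 60% have score zero and 40% have a score just above $1/2$. If the mosaic is fine enough, the sample cannot reveal it.

The top group now omits a quarter of the compliers on the right, and includes a quarter of the non-compliers on the left. The observed outcomes allow the former to have effect $-1$ and the latter effect $+1$, or the reverse. The effect in the top group can therefore be close to $\pm0.4$. This range is four times the identified one, and is wider than the bounds on the overall effect.

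### 1.2 Outline & Contributions

Section 2 gives notation. The instrument propensity is taken as known in all our theorems. Section 3 finds the exact limit of uniformly valid inference for non-atomic covariates, and shows that the factor of four above is the worst possible. Section 4 adds smoothness, density and margin conditions, with $\alpha\le1$ and $\alpha s<d$. There the error bound of KBG can be improved by a factor $(\log n)^\alpha$ and no more, and we quantify what can be gained by changing the subgroup. Proofs are in the Appendix.

## 2. Notation & Setup

A *population* $P$ is a law of $(X,T,Y^0,Y^1)$. The covariates $X$ lie in $[0,1]^d$, the type $T$ is complier, always-taker or never-taker, and $Y^0,Y^1\in[0,1]$. Given these variables, the binary instrument $Z$ equals $z$ with known probability $\pi_z(X)\ge\pi_{\min}>0$. The treatment $A$ equals $Z$, $1$ or $0$ according to type, and $Y=Y^A$. We observe $n$ independent copies of $(X,Z,A,Y)$.

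Let $C$ indicate the compliers, and put
$$\tau=Y^1-Y^0,\qquad \gamma(x)=P(C=1\mid X=x),\qquad \mu=EC,\qquad \Delta=E(\tau\mid C=1).$$
Let $\mathcal P$ contain the populations with $0<\mu<1$ for which some $q\in(0,1)$ has $P(\gamma>q)=\mu$. The top group is $h_q=1(\gamma>q)$, sharpness is $\psi=\mathrm{corr}(C,h_q)$, and the target is
$$\beta=E(\tau\mid h_q=1).$$

Define the bounded variables
$$D=\frac{(2Z-1)A}{\pi_Z(X)},\qquad W=\frac{Z(YA+1-A)}{\pi_1(X)}-\frac{(1-Z)Y(1-A)}{\pi_0(X)}.$$
Then $E(D\mid X)=\gamma$, and we write $\nu=E(W\mid X)$. A subgroup is a function $g$ of the covariates with values in $[0,1]$, read as a probability of membership. The KBG bounds $[\beta_l(g),\beta_u(g)]$ on its effect are given by
$$\beta_u(g)=\frac{E(\nu g)}{Eg},\qquad \ell(g)=\beta_u(g)-\beta_l(g)=\frac{E\{(1-\gamma)g\}}{Eg}.$$
We omit the argument when $g=h_q$. Thus
$$\mu\ell=E\{(1-\gamma)h_q\}=E\{\gamma(1-h_q)\}.\tag{1}$$

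## 3. Covering the Effect without Smoothness

### 3.1 Splits & Honest Intervals

A closed interval $\hat I$ computed from the sample is *honest* at level $1-\omega$ if $P(\beta\in\hat I)\ge1-\omega$ for every $P\in\mathcal P$. The following definition describes the top groups that a sample cannot rule out.

**Definition 1.** A *split* of $P$ is a law of $(X,T,Y^0,Y^1,H)$, with $H$ binary, that gives the same observed-data law as $P$ and satisfies, for some $r\in[0,1]$,
$$EH=EC,\qquad E\{H(C-r)\mid X\}\ge0,\qquad E\{(1-H)(C-r)\mid X\}\le0.\tag{2}$$
Its *value* is $E(\tau\mid H=1)$. The set of all values is denoted $\Theta(P)$.

A split divides the subjects at each covariate value into two parts, whose shares of compliers lie on opposite sides of a common threshold. For fixed $r$ the constraints are linear in the law.

**Theorem 1.** *For every $P\in\mathcal P$, the set $\Theta(P)$ is a compact interval. If $X$ is non-atomic under $P$, then the following hold.*

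1. *For every $n$, every honest interval satisfies $P\{\hat I\supseteq\Theta(P)\}\ge1-2\omega$. This remains true if coverage is required only at populations that have the same covariate law as $P$ and have $|\gamma-q|$ bounded away from zero.*
2. *There is a sequence of honest intervals, not depending on $P$, whose endpoints converge in probability to those of $\Theta(P)$.*

Theorem 1 identifies the narrowest of the wider bounds that KBG suggest seeking. Part 1 applies at each population, including those whose score is simple and happens to be estimated perfectly. Its last sentence shows that a margin condition with an unspecified constant does not help, whatever its exponent.

The proof of part 1 hides randomness in a non-atomic covariate, a device used by Barber (2020) for binary regression. Part 2 uses a neighborhood procedure in the style of Donoho (1988). The new element is the exact limit $\Theta(P)$.

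Ji, Lei and Spector (2023) obtain uniformly valid intervals that converge to the identified set for many partially identified effects. Hidden detail in the covariates can only narrow their bounds. Here it also changes who belongs to the target group.

### 3.2 Interval Length & Sharpness

**Theorem 2.** *For every $P\in\mathcal P$,*
$$[\beta_l,\beta_u]\cup\{\Delta\}\ \subseteq\ \Theta(P)\ \subseteq\ [\Delta-2\ell,\ \Delta+2\ell].$$
*The second inclusion is an equality if $q=1/2$, the potential outcomes are binary, and one of the following holds almost surely for $a=0,1$:*

1. *$P(Y^a=1\mid X,T)=1/2$.*
2. *For some $\kappa>0$, both $\kappa\le P(Y^a=1\mid X,T)\le1-\kappa$ and $\min(\gamma,1-\gamma)\le\kappa\max(\gamma,1-\gamma)$.*

*If there are no always-takers and $Y^0=Y^1=0$, then $\Theta(P)=[\beta_l,\beta_u]$.*

Sharpness therefore still controls precision when nothing is assumed about the score, but the constant can be four times larger. Under either numbered condition, the best possible limit is simply the complier effect plus or minus $2(1-\mu)(1-\psi)$.

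For example, take the probit simulation design of KBG with strength $1/2$ and no average effect, and transform the covariate to $[0,1]$. Condition 1 holds at every sharpness in $(0,1)$. In this design the honest limit is shorter than the bounds on the overall effect **exactly when $\psi>3/4$**.

## 4. Estimating the Bounds under Smoothness

### 4.1 Minimax Rate

Under a margin condition with exponent $\alpha$, Theorem 5 of KBG bounds the error of their estimator by $n^{-1/2}+R_{1,n}+R_{2,n}$. The term $R_{1,n}$ vanishes when $\pi$ is known, and
$$R_{2,n}=(\|\hat\gamma-\gamma\|_\infty+|\hat q-q|)^\alpha .$$
Part 2 of that theorem gives asymptotic normality if $R_{1,n}+R_{2,n}=o_P(n^{-1/2})$. This condition is very restrictive.

**Proposition 1.** *If the hypotheses of part 2 of KBG's Theorem 5 hold for their fold-specific estimators at a fixed $P\in\mathcal P$, then $\psi=1$.*

We therefore ask what any estimator can achieve. Let $\mathcal P(s,\alpha)$ contain the populations in $\mathcal P$ that have $\mu\ge1/L$ and satisfy the following conditions, adapted from Audibert and Tsybakov (2007).

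**Assumption 1** (Smoothness). The score extends to $[0,1]^d$ with $s$-Hölder norm at most $L$.

**Assumption 2** (Density). The density of $X$ lies in $[1/L,L]$ on its support $\mathcal S$. Each sup-norm ball of radius $b\le1$ centered in $\mathcal S$ meets $\mathcal S$ in volume at least $b^d/L$.

**Assumption 3** (Margin). $P(|\gamma-q|\le t)\le Lt^\alpha$ for all $t>0$.

Here $L$ is any fixed constant that is large enough given $(s,d,\alpha)$. Statements about rates are for large $n$, with constants depending only on $(s,d,\alpha,L,\pi_{\min})$. We treat $\beta_u$; replacing $Y$ by $1-Y$ gives the same results for $\beta_l$. Put
$$b_n=(\log n/n)^{1/(2s+d)},\qquad \delta_n=b_n^s,\qquad \epsilon_n=\delta_n/\log n.$$

**Theorem 3.** *If $0<\alpha\le1$ and $\alpha s<d$, then*
$$\inf_{\hat\beta}\ \sup_{P\in\mathcal P(s,\alpha)}E|\hat\beta-\beta_u|\ \asymp\ \epsilon_n^{\alpha}.$$

Inserting the usual sup-norm rate $\delta_n$ into $R_{2,n}$ gives $\delta_n^\alpha$. So the exponent in KBG's bound is optimal, and the available improvement is exactly $(\log n)^\alpha$. The lower bound holds even if the covariate law is known and $C$ is observed.

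For a fixed threshold, Munch and Gerds (2026) show that sublevel-set probabilities of a conditional effect are not pathwise differentiable. Chen and Gao (2025) and Chen, Chen and Gao (2025) obtain the rate $n^{-s/(2s+1)}$ for integrals over upper level sets, assuming a non-vanishing gradient and enough smoothness. Theorem 3 concerns an unknown quantile under the margin condition alone.

Moment matching and unbiased estimation of polynomials come from Lepski, Nemirovski and Spokoiny (1999); see also Han, Jiao and Mukherjee (2020). Their estimators use one bandwidth and, for $d=1$, resolve the scale $(n\log n)^{-s/(2s+1)}$. To reach the finer scale $\epsilon_n$, we combine logarithmically many bandwidths and allow lower polynomial degree at the finer ones.

### 4.2 Changing the Subgroup

One might accept slightly longer bounds in return for a more stable target. A *rule with slack $\eta$* assigns to each $P\in\mathcal P(s,\alpha)$ a subgroup $g_P$ with $Eg_P=\mu$ and $\ell(g_P)\le\ell+\eta$. The rule is otherwise arbitrary, and may depend on $n$ and on the outcome distribution. Define
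$$\mathfrak R_n(\eta)=\inf_{\text{rules with slack }\eta}\ \inf_{\hat\beta}\ \sup_{P\in\mathcal P(s,\alpha)}E|\hat\beta-\beta_u(g_P)|.$$

**Theorem 4.** *If $0<\alpha\le1$ and $\alpha s<d$, there are $c,c'>0$ such that, uniformly in $\eta$,*
$$\mathfrak R_n(\eta)\asymp\begin{cases}\epsilon_n^\alpha, & 0\le\eta\le c\,\epsilon_n^{1+\alpha},\\[3pt] n^{-1/2}\,\eta^{-(2-\alpha)/(2+2\alpha)}, & c'n^{-(1+\alpha)s/(2s+d)}\le\eta\le c.\end{cases}$$
*If also $(2+\alpha)s\ge d$, then $\inf_{\eta\ge0}\{\eta+\mathfrak R_n(\eta)\}\asymp n^{-(1+\alpha)/(4+\alpha)}$.*

In this model no rule with vanishing slack can be estimated at rate $n^{-1/2}$. The two ranges of $\eta$ are separated only by a power of $\log n$, yet the risk falls by a power of $n$ between them. For $\alpha=s=1$ and $d=2$, it falls from about $n^{-1/4}$ to $n^{-3/8}$, and the smallest sum of slack and error is of order $n^{-2/5}$.

The optimal rule in the second range has a simple meaning. A subject's membership probability is the chance that a smaller study would place that subject in the top group. Averaging unstable thresholds in this way is the idea behind bagging (Bühlmann and Yu, 2002), which Barnhard, Opocher and Singh (2026) study for policy learning. Our lower bound is a bias–variance argument in the spirit of Derumigny and Schmidt-Hieber (2023), with the choice of subgroup in the role of the bias.

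## 5. Discussion

Sharpness measures how well the effect among likely compliers is identified. Learning which subjects form that group has a separate cost. Without smoothness, this cost can quadruple the interval length at any sample size. In the smooth model of Section 4 it vanishes, but more slowly than $n^{-1/2}$.

Our lower bounds concern subgroups defined by the population. One can avoid them by fitting a subgroup on training data and reporting the effect in that fitted subgroup, as in Chernozhukov, Demirer, Duflo and Fernández-Val (2018). The target then varies from study to study.

Several questions remain open. Theorem 1 gives no convergence rate. Theorem 4 leaves a polylogarithmic window of $\eta$ undetermined, and Theorems 3 and 4 do not cover $\alpha>1$ or $\alpha s\ge d$. Our estimators use the propensity, and those of Section 4 also use the model constants. The lower bounds continue to hold when these are unknown.

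## Appendix A. Proofs of Propositions & Technical Lemmas

**Proof of Proposition 1.** There are deterministic $t_n$ with $t_n^\alpha=o(n^{-1/2})$ such that, with probability tending to one, $\|\hat\gamma-\gamma\|_\infty+|\hat q-q|\le t_n$ in every fold. On this event $\hat h_q$ and $h_q$ differ only where $|\gamma-q|\le t_n$. The margin condition and Markov's inequality give $\mathbb P_n(\hat h_q-h_q)=o_P(n^{-1/2})$.

KBG choose $\hat q$ so that $\mathbb P_n\hat h_q=\hat\mu+o_P(n^{-1/2})$. Under the same hypotheses they show $\hat\mu=\mathbb P_n\phi_\mu+o_P(n^{-1/2})$, where $\phi_\mu$ is bounded and $E(\phi_\mu\mid X)=\gamma$. Hence $\mathbb P_n(\phi_\mu-h_q)=o_P(n^{-1/2})$. The central limit theorem forces $\phi_\mu=h_q$ almost surely. Conditioning on $X$ gives $\gamma=h_q$, so $C=h_q$. ∎

Lemmas 1 and 2 concern $P\in\mathcal P(s,\alpha)$ with $\alpha\le1$.

**Lemma 1.** *For $t>0$, $E\min\{1,t^2/(\gamma-q)^2\}\lesssim t^\alpha$. If $Eg=\mu$, then*
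$$\mu\{\ell(g)-\ell\}=E\{\gamma(h_q-g)\}=E(|\gamma-q|\,|g-h_q|).$$
*If also $\ell(g)\le\ell+\eta$, then $|\beta_u(g)-\beta_u|\lesssim E|g-h_q|\lesssim\eta^{\alpha/(1+\alpha)}$.*

*Proof.* For the first claim, sum Assumption 3 over dyadic shells. The identity uses $E(h_q-g)=0$ and the fact that $h_q-g$ has the sign of $\gamma-q$. It implies $E|g-h_q|\le Lt^\alpha+\eta/t$ for all $t>0$. Optimize over $t$. ∎

The next lemma is a standard property of local polynomials; compare Theorem 3.2 of Audibert and Tsybakov (2007).

**Lemma 2.** *Take a sample of Poisson$(N)$ size and a bandwidth $b\le1$ with $Nb^d\ge1$. There is a uniformly bounded estimator $\hat\gamma_b(x)$, using only observations within distance $2b$ of $x$, with the following properties. On each cube $B$ of a grid of side $b$, and for $z\ge c_1b^s$,*
$$P\Big(\sup_{B\cap\mathcal S}|\hat\gamma_b-\gamma|\ge z\Big)\lesssim e^{-c_2Nb^dz^2},\qquad \sup_{B\cap\mathcal S}|E\hat\gamma_b-\gamma|\lesssim b^s+e^{-c_2Nb^d}.$$

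*Proof.* Let $\phi$ be the vector of monomials of degree less than $s$, centered at $B$, rescaled by $b$, and set to zero outside the tripled cube. Let $G=(Nb^d)^{-1}\sum_i\phi(X_i)\phi(X_i)^\top$.

If $B$ meets $\mathcal S$, Assumption 2 gives $EG\succeq2c_3I$. Indeed, by compactness, the volume in a fixed cube on which a polynomial with unit coefficient vector is smaller than $z$ in absolute value tends to zero uniformly as $z\to0$.

Consider the event that $G\succeq c_3I$ and the tripled cube has at most $c_4Nb^d$ observations. By Bernstein's inequality it fails with probability $O(e^{-cNb^d})$. On this event use the least squares fit of $D$ on $\phi$, and otherwise use zero. The result is bounded.

Let $p$ be a Taylor polynomial of $\gamma$ at a point of $B\cap\mathcal S$. On the event, the fitted coefficients differ from those of $p$ by
$$G^{-1}(Nb^d)^{-1}\sum_i\phi(X_i)\{D_i-p(X_i)\}.$$
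Given the covariates, this has mean $O(b^s)$. Hoeffding's inequality gives the tail bound. ∎

We will also use the following fact. Suppose $\xi(x)$ depends only on the points of independent Poisson samples within distance $2b$ of $x$. Values at distance more than $4b$ are then independent. Bounding each remaining covariance by the average of the two variances gives, for bounded $f$,
$$\mathrm{var}\int f\xi\,dP\lesssim b^d\int\mathrm{var}\{\xi(x)\}\,dP(x).\tag{3}$$

**Lemma 3.** *For each integer $K\ge1$, there are two probability measures on $F=\{z:1/(16K)\le|z|\le1\}$ that share their first $K$ moments and whose masses on $\{z>0\}$ differ by at least $1/2$.*

*Proof.* Put $a=1/(16K)$. Suppose a polynomial $p$ of degree at most $K$ is within $1/4$ of $1(z>0)$ on $F$, and let $B=\sup_{[-1,1]}|p|$. Bernstein's polynomial inequality gives $|p'|\le2KB$ on $[-a,a]$. Hence $B\le5/4+B/8$, so $B<2$. But then $1/2\le p(a)-p(-a)\le B/4$, a contradiction.

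By Hahn–Banach, some signed measure on $F$ of norm one annihilates these polynomials and gives $\{z>0\}$ mass at least $1/4$. Take twice its positive and negative parts. ∎

## Appendix B. Proofs of Theorems

For a split, write
$$u(x)=P(C=1,H=0\mid X=x),\qquad v(x)=P(C=0,H=1\mid X=x).$$
Condition (2) is equivalent to
$$Eu=Ev,\qquad (1-r)u+rv\le\min\{(1-r)\gamma,\ r(1-\gamma)\}.\tag{4}$$

### Proof of Theorem 1

*The set $\Theta(P)$.* The choice $H=C$ is a split for every $r$ and has value $\Delta$. Given a split with value $\theta$, replace $H$ by $C$ independently with probability $\varepsilon$. This multiplies $u$ and $v$ by $1-\varepsilon$, so it gives a split with value $\theta_\varepsilon=(1-\varepsilon)\theta+\varepsilon\Delta$. Hence $\Theta(P)$ is an interval.

Let $P^z$ be the law of $(X,A,Y)$ when $Z$ is set to $z$. Two populations have the same observed-data law exactly when they have the same pair $(P^0,P^1)$. This pair is weakly continuous in the population.

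The inequalities in (2) can be tested against nonnegative continuous functions of $X$. They are therefore preserved when the laws converge weakly and the thresholds converge. All variables live in a compact space, so $\Theta(P)$ is compact.

*Part 1.* Fix a split whose value $\theta$ is the upper endpoint of $\Theta(P)$. If $r\in\{0,1\}$, then (4) forces $H=C$. So we may assume $0<r<1$.

Apply the replacement above with $0<\varepsilon<1$, and call the new law $Q$. Given $X$, the odds of compliance under $Q$ are at least $r/\{(1-r)(1-\varepsilon)\}$ when $H=1$. They are at most $(1-\varepsilon)r/(1-r)$ when $H=0$.

Since $X$ is non-atomic, we can partition the covariate space into finitely many cells of probability at most $\zeta$. Draw an independent uniform variable $U_k$ for each cell. For $x$ in cell $k$, set
$$H_U(x)=1\{U_k\le Q(H=1\mid X=x)\}.$$
Define $P_U$ by keeping the law of $X$ and drawing the other variables from $Q(\cdot\mid X=x,H=H_U(x))$. Its score exceeds $r$ by a fixed amount where $H_U=1$, and is below $r$ by a fixed amount elsewhere.

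When $X_1,\dots,X_n$ fall in different cells, the variables $H_U(X_i)$ are independent with the conditional laws prescribed by $Q$. So the law of the observed sample, averaged over $U$, is within $n^2\zeta$ in total variation of its law under $P$. Also, if $|F|\le1$, then $E_{P_U}F$ is a sum of independent contributions from the cells. It has mean $E_QF$ and variance at most $\zeta$.

We next correct the imbalance $e=E_{P_U}(H-C)$, which satisfies $E|e|\le\sqrt\zeta$. If $e>0$, turn a common fraction of the non-compliers in $\{H_U=1\}$ into compliers, with total mass $e$. If $e<0$, turn mass $|e|$ of the compliers in $\{H_U=0\}$ into never-takers in the same way. Enough mass is available because $e$ is the difference between the masses of these two groups.

The new population $P_U'$ is within $|e|$ of $P_U$ in total variation. Its scores are still separated at $r$, and its strength equals the probability of $\{H_U=1\}$. As $\zeta\to0$, with probability tending to one it belongs to $\mathcal P$ and has top group $H_U$. Its target $E_{P_U}(\tau H)/E_{P_U}H$ converges in probability to $\theta_\varepsilon$.

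Apply coverage at $P_U'$, average over $U$, and let $\zeta\to0$ with $n$ fixed. This gives $P(\max\hat I\ge\theta_\varepsilon-\varepsilon)\ge1-\omega$. Now let $\varepsilon\to0$. The lower endpoint is treated in the same way, and a union bound finishes the proof.

*Part 2.* Partition the space of $(X,A,Y)$ into $m_n$ cells. Each is the product of a covariate cube, a value of $A$ and an outcome interval. Let the mesh tend to zero with $m_n=o(n)$. For each cell $B$, put
$$\hat P^z(B)=\mathbb P_n\big[1\{Z=z,\ (X,A,Y)\in B\}/\pi_z(X)\big].$$
This is unbiased with variance at most $P^z(B)/(n\pi_{\min})$. Therefore
$$E\sum_{z,B}|\hat P^z(B)-P^z(B)|\le a_n:=2\sqrt{m_n/(n\pi_{\min})}.$$

Let $\rho_n=a_n/\omega+\sqrt{a_n}$. Call a law $Q$ of $(X,T,Y^0,Y^1,H)$ *feasible* if:

- $\sum_{z,B}|Q^z(B)-\hat P^z(B)|\le\rho_n$;
- $E_QH>0$;
- (2) holds for some $r$, with $X$ replaced by its cube.

Let $\hat I$ be the closed convex hull of the feasible values $E_Q(\tau\mid H=1)$, or $[-1,1]$ if there are none. By Markov's inequality, the true population with $H=h_q$ is feasible except with probability $\min(\omega,\sqrt{a_n})$. Thus $\hat I$ is honest. Part 1, applied at level $1-\sqrt{a_n}$, gives $P\{\hat I\supseteq\Theta(P)\}\to1$.

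When the truth is feasible, every feasible law is within $2\rho_n$ of $P$ in the above distance. Take any sequence of laws that are this close to $P$ and satisfy the other two constraints. Along a subsequence, the laws converge weakly and their thresholds converge. Since the mesh tends to zero, the limit has the pair $(P^0,P^1)$ and satisfies (2) against every nonnegative continuous function of $X$. It is therefore a split, and the values converge to a point of $\Theta(P)$. Hence, with probability tending to one, $\hat I$ lies in any given neighborhood of $\Theta(P)$. ∎

### Proof of Theorem 2

Taking $H=C$ gives $\Delta$. Taking $H=h_q$ and varying the unobserved potential outcome of the non-compliers gives $[\beta_l,\beta_u]$. For any split, (4) and (1) yield
$$Eu=Ev=E\{(1-r)u+rv\}\le(1-r)E\{\gamma(1-h_q)\}+rE\{(1-\gamma)h_q\}=\mu\ell.$$
Its value differs from $\Delta$ by $|E\{\tau(H-C)\}|/\mu\le2\ell$.

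Now let $q=r=1/2$, so that the inequality in (4) reads $u+v\le\min(\gamma,1-\gamma)$. Under condition 1, take $u=v=\min(\gamma,1-\gamma)/2$. Under condition 2, take $u=(1-\gamma)h_q$ and $v=\gamma(1-h_q)$. In both cases (4) holds with $Eu=Ev=\mu\ell$.

Given $X=x$, the compliers with $Y^0=1$ have mass at least $u(x)$, and so do those with $Y^1=0$. The data constrain only these two marginal laws. We can therefore recouple them so that compliers of mass $u(x)$ have $\tau=-1$.

Likewise, the always-takers with $Y^1=1$ and the never-takers with $Y^0=0$ together have mass at least $v(x)$. Choose their unobserved outcome so that mass $v(x)$ has $\tau=1$. Set $H=1-C$ on the two selected groups and $H=C$ elsewhere. This split has value $\Delta+2\ell$. Exchanging the outcome values gives $\Delta-2\ell$.

Finally, suppose there are no always-takers and $Y^0=Y^1=0$. In any split, compliers have $\tau=0$ and never-takers have $\tau\in[0,1]$. So every value lies in $[0,\ell]=[\beta_l,\beta_u]$. ∎

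### Proof of Theorem 3: lower bound

*A family of populations.* Let $Q_0=[0,1/4]^d$, and let $Q_1$ be its translate by $1/2$ in the first coordinate. Given $S_0\subseteq Q_0$, let $X$ be uniform on the union of $S_0$ and its translate. Given a function $f$, let $\gamma=1/2+f$ on $S_0$ and $\gamma=1/2-f$ at the translated points. A fixed smooth cutoff extends the score to the unit cube.

Let all non-compliers be never-takers, and set $Y^1=1$ and $Y^0=1(X\in Q_1)$. If $|f|\le1/4$ and $f\ne0$ almost everywhere on $S_0$, then $\mu=q=1/2$ and $\nu=1_{Q_0}$. Hence
$$\beta_u=\mathrm{vol}\{x\in S_0:f(x)>0\}/\mathrm{vol}(S_0).\tag{5}$$
The data can be generated from $(X,C)$, so we may assume that $(X,C)$ is observed.

For small $\rho$, put $f_0(x)=\frac12\sum_i(x_i-\rho)_+^{d/\alpha}$. On $Q_0$ it lies in $[0,1/8]$. Its $s$-Hölder norm is bounded uniformly in $\rho$, because $d/\alpha>s$. Also
$$\mathrm{vol}\{x\in Q_0:f_0\le z\}\lesssim\rho^d+z^\alpha.\tag{6}$$

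Tile $[0,\rho]^d$ with cubes of side $b$. Form $S_0$ from $Q_0$ by replacing each tile with its *core*, the concentric cube of side $b/2$. Each tile keeps a fixed fraction of its volume, and Assumption 2 holds uniformly in $b$ and $\rho$. Let $\varphi_k$ be a rescaled copy of a fixed smooth bump, supported in tile $k$ and equal to one on its core.

*Two priors.* Take $b=b_n$, $K=\lceil c_5\log n\rceil$ and $t=\delta_n/(16K)$, so that $t\asymp\epsilon_n$. Let $\rho=b\lceil t^{\alpha/d}/b\rceil$. Since $\alpha s<d$, the number $m$ of tiles tends to infinity, and $mb^d=\rho^d\le2t^\alpha$ for large $n$. Set
$$f=t+f_0+\sum_{k=1}^m(\theta_k-t)\varphi_k,\qquad t\le|\theta_k|\le\delta_n.$$
Assumption 1 holds because $\delta_n=b^s$. On $S_0$, the function equals $\theta_k$ on core $k$ and $t+f_0$ elsewhere. Thus $|f|\ge t$ on $S_0$, and (6) gives Assumption 3.

Draw the ratios $\theta_k/\delta_n$ independently from one or the other measure of Lemma 3. By (5), the two prior means of $\beta_u$ differ by at least a multiple of $mb^d\asymp\epsilon_n^\alpha$. The prior standard deviations are $O(\sqrt m\,b^d)$, which is of smaller order.

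*The two mixtures are close.* Replace $C$ by $1-C$ on $Q_1$. Given the covariates, core $k$ and its translate supply $N_k$ coins with success probability $1/2+\theta_k$. Their density relative to fair coins is $\prod_i(1+2\theta_k\sigma_i)$, with $\sigma_i=\pm1$. Distinct products of the $\sigma_i$ are orthonormal, and the first $K$ moments agree. So the squared $L_2$ distance between the two mixed densities is at most
$$4\sum_{j>K}\binom{N_k}{j}(2\delta_n)^{2j}.$$

Now $N_k$ is binomial with mean $O(nb^d)$, and $nb^d\delta_n^2=\log n$. The expectation of the display is thus at most $4\sum_{j>K}(c_6\log n)^j/j!$, which is at most $n^{-4}$ if $c_5$ is large. Summing over tiles, the two mixtures are within $mn^{-2}\to0$ in total variation.

An estimator with risk below a small multiple of $\epsilon_n^\alpha$ would distinguish the mixtures, by comparison with the midpoint of the prior means. This is a contradiction. ∎

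### Proof of Theorem 3: upper bound

Reserve half the data for evaluation, with empirical measure $\mathbb P_n$. Let $\hat\mu$ be $\mathbb P_nD$ clipped to $[1/L,1]$. From the other half, form independent folds of Poisson sizes with total mean at most $n/4$. The data run out with exponentially small probability. We ignore this event, since the final estimate is clipped to $[-1,1]$.

*Step 1: a band containing the boundary.* Apply Lemma 2 to a fold of mean $n/16$ with bandwidth $b_n$. A union bound gives a pilot $\tilde\gamma$ with $\sup_{\mathcal S}|\tilde\gamma-\gamma|\le\delta:=c_7\delta_n$, except with probability $O(1/n)$.

Order points by decreasing $\tilde\gamma$, breaking ties by the first coordinate. Let $F(x)$ be the probability of the points ahead of $x$, so that $F(X)$ is uniform.

If $h_q(x)=1$, every point ahead of $x$ has $\gamma>q-2\delta$, so $F(x)\le\mu+L(2\delta)^\alpha$. If $h_q(x)=0$, every point with $\gamma>q+2\delta$ is ahead of $x$, so $F(x)\ge\mu-L(2\delta)^\alpha$.

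On a second fold of mean $n/16$, compute empirical estimates $\tilde F$ and $\tilde\mu$. By the Dvoretzky–Kiefer–Wolfowitz and Hoeffding inequalities, both are accurate to $\delta^\alpha$ except with probability $O(1/n)$. For a large constant $c_8$, put
$$S_+=\{\tilde F<\tilde\mu-c_8\delta^\alpha\},\qquad B=\{|\tilde F-\tilde\mu|\le c_8\delta^\alpha\}.$$
Then, within $\mathcal S$,
$$S_+\subseteq\{h_q=1\}\subseteq S_+\cup B,\qquad P(B)\lesssim\delta^\alpha.$$
From now on we condition on these two folds and on the good events.

*Step 2: estimating a narrow smooth step.* Let $\Lambda$ be the distribution function with density proportional to $\{\sin(y/4)/y\}^4$. Its characteristic function is supported in $[-1,1]$. Fourier inversion gives $|\Lambda^{(m)}|\le1$ for all $m$, so its Taylor series converge everywhere. Also $|\Lambda(y)-1(y>0)|\lesssim\min(1,y^{-2})$.

Let $M=\lfloor\kappa\log n\rfloor$ for a small constant $\kappa$, and take $M$ folds of mean $N=n/(8M)$. On fold $i$, compute the estimators $\hat\gamma_{ik}$ of Lemma 2 at bandwidths $2^{-k}b_n$, for $1\le k\le M$. Put $\hat\gamma_{i0}=\tilde\gamma$. For $x\in\mathcal S$, let
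$$V_{ik}=\hat\gamma_{ik}(x)-\hat\gamma_{i,k-1}(x),\qquad \bar V_k=EV_{ik}.$$
For small $\kappa$, the quantity $N(2^{-M}b_n)^d$ exceeds a positive power of $n$. Lemma 2 then gives
$$|\bar V_k|\lesssim\delta2^{-ks},\qquad \|V_{ik}\|_2\lesssim\delta2^{kd/2},\qquad \Big|\tilde\gamma+\sum_{k\le M}\bar V_k-\gamma\Big|\lesssim\delta2^{-Ms}.$$
So there is a constant $c_9$ with
$$\sum_k2^{ks/2}|\bar V_k|\le c_9\delta,\qquad \sum_k2^{-kd}\|V_{ik}\|_2\le c_9\delta.$$

Define $\epsilon$ by $\exp(c_9\delta/\epsilon)=2^{sM/4}$, so that $\epsilon\asymp\epsilon_n$. For a threshold $r$, set
$$\xi_r(x)=\sum_{m=0}^M\frac{\Lambda^{(m)}\{(\tilde\gamma(x)-r)/\epsilon\}}{m!\,\epsilon^m}\sum_{\substack{k_1,\dots,k_m\ge1\\k_1+\dots+k_m\le M}}\ \prod_{i=1}^mV_{ik_i}.$$

The factors come from different folds, so taking expectations replaces each $V_{ik}$ by $\bar V_k$. Summing instead over all $m\ge0$ and all $k_i\le M$ would give the Taylor series of $\Lambda\{(\tilde\gamma+\sum_k\bar V_k-r)/\epsilon\}$.

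Every omitted term has $\sum_ik_i>M$. Multiplying it by $2^{s(\sum k_i-M)/2}\ge1$ shows that the omitted terms total at most $2^{-sM/2}\exp(c_9\delta/\epsilon)$. Similarly, multiplying each retained term by $2^{d(M-\sum k_i)}\ge1$ bounds the $L_2$ norm of $\xi_r(x)$ by $2^{dM}\exp(c_9\delta/\epsilon)$. Therefore
$$\big|E\xi_r(x)-\Lambda\{(\gamma(x)-r)/\epsilon\}\big|\lesssim2^{-sM/4},\qquad \|\xi_r(x)\|_2\le2^{(d+s)M}.\tag{7}$$

*Step 3: uniform accuracy over thresholds.* For $r$ in the grid $\epsilon\mathbb Z\cap[0,1]$, let $B_r=B\cap\{|\tilde\gamma-r|\le2\delta\}$ and
$$\hat g_r=1_{S_+}+1_B\,1(\tilde\gamma>r+2\delta)+1_{B_r}\,\xi_r.$$
Define $g_r$ in the same way, with $\Lambda\{(\gamma-r)/\epsilon\}$ in place of $\xi_r$. For each $x$, the function $g_r(x)$ is nonincreasing in $r$.

Let $r_*$ be a grid point within $\epsilon$ of $q$. Since $\epsilon\le\delta$ for large $n$, we have $g_{r_*}=h_q$ outside $B_{r_*}$. Lemma 1 then gives $E|g_{r_*}-h_q|\lesssim\epsilon^\alpha$.

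Let $\mathcal E$ be the maximum of $|\mathbb P_n(J\hat g_r)-E(Jg_r)|$ over the grid and over $J\in\{1,W\}$. It has three parts.

- The indicator terms contribute $O(\sqrt{\log n/n})$ in expectation, by Hoeffding's inequality and a union bound.
- The bias on $B_r$ is $O(\delta^\alpha2^{-sM/4})$, by (7).
- By (3) and (7), the term on $B_r$ has variance at most a multiple of $(b_n^d+n^{-1})4^{(d+s)M}P(B_r)$. Each point lies in $O(\log n)$ of the sets $B_r$. So these variances sum to $O(b_n^d4^{(d+s)M}\delta^\alpha\log n)$.

The first two parts are $o(\epsilon^\alpha)$. Since $\alpha s<d$, the ratio $b_n^d/\delta^\alpha$ is at most a negative power of $n$. For small $\kappa$, the sum of the variances is therefore $o(\epsilon^{2\alpha})$. Hence $E\mathcal E=o(\epsilon^\alpha)$.

*Step 4: choosing the threshold.* Let $\hat r$ minimize $|\mathbb P_n\hat g_r-\hat\mu|$ over the grid. Monotonicity gives
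$$\int|g_{\hat r}-g_{r_*}|\,dP=\Big|\int(g_{\hat r}-g_{r_*})\,dP\Big|\lesssim\epsilon^\alpha+\mathcal E+|\hat\mu-\mu|.$$
It follows that $\mathbb P_n(W\hat g_{\hat r})/\hat\mu$, clipped to $[-1,1]$, has risk $O(\epsilon_n^\alpha)$. ∎

### Proof of Theorem 4

*First range.* By Lemma 1, every rule has $|\beta_u(g_P)-\beta_u|\lesssim\eta^{\alpha/(1+\alpha)}$. For small $c$, the claim follows from Theorem 3.

*Second range, lower bound.* Let $t=c_{10}\eta^{1/(1+\alpha)}$ with $c_{10}$ large, and take $c$ small enough that $t$ is small. Use the family from the lower bound of Theorem 3 with a single tile, so that $b=\rho=t^{\alpha/d}$. For $\theta\in[1/4,3/4]$, let $P_\theta$ correspond to
$$f=t+f_0+t\,(x_1/\rho-\theta-1)\,\varphi_1.$$

Assumption 1 holds because $t\le\rho^s$. On the core, $f=t(x_1/\rho-\theta)$, and on the rest of $S_0$ we have $f\ge t$. For $z<t$, the set $\{|f|\le z\}\cap S_0$ thus has volume $O(t^{\alpha-1}z)=O(z^\alpha)$. For $z\ge t$ we use (6). So Assumption 3 holds.

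By (5), $\beta_u$ changes by at least a multiple of $t^\alpha$ between the two ends of this path. By Lemma 1, so does $\beta_u(g_{P_\theta})$ for every rule with slack $\eta$, provided $c_{10}$ is large.

In this range $nt^{2+\alpha}\ge1$, because $\alpha s<d$. Divide the path into $\lceil(nt^{2+\alpha})^{1/2}\rceil$ equal steps. On some step the target changes by at least a multiple of $n^{-1/2}t^{\alpha/2-1}$. On every step,
$$\mathrm{KL}(P_\theta^n,P_{\theta'}^n)\lesssim nt^{2+\alpha}(\theta-\theta')^2\lesssim1.$$
Le Cam's two-point bound gives the claim.

*Second range, upper bound.* Let $t=c_{11}\eta^{1/(1+\alpha)}$ with $c_{11}$ small. Put $b=t^{1/s}$ and $N=t^{-2}b^{-d}$. Let $\hat\gamma_b$ come from an independent sample of Poisson$(N)$ size, and define $\Gamma=\hat\gamma_b(X)+tU$, where $U$ is uniform on $[0,1]$. The law of $\Gamma$ is continuous, so some $r_P$ has $P(\Gamma>r_P)=\mu$. Set
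$$G=1(\Gamma>r_P),\qquad g_P(x)=E(G\mid X=x).$$

We first check the slack. Let $e=|\Gamma-\gamma|$. Lemma 2 gives $E(e^3\mid X)\lesssim t^3$. Since $EG=Eh_q$, we have $E\{\Gamma(h_q-G)\}=E\{(\Gamma-r_P)(h_q-G)\}\le0$. Therefore
$$\Sigma:=E(|\gamma-q|\,|G-h_q|)=E\{\gamma(h_q-G)\}\le E(e\,|G-h_q|)\le\frac\Sigma2+E\big[e\,1(e>|\gamma-q|/2)\big].$$
The last term is at most a multiple of $t\,E\min\{1,t^2/(\gamma-q)^2\}$. By Lemma 1, $\Sigma\lesssim t^{1+\alpha}$. So the rule has slack $\eta$ when $c_{11}$ is small, and $E|g_P-h_q|\lesssim t^\alpha$.

For estimation, split the data as before, using $R=\lfloor n/(4N)\rfloor$ folds of mean $N$. We have $R\ge1$ if $c'$ is large. Define
$$\hat g_r(x)=\frac1R\sum_{i=1}^R\int_0^11\{\hat\gamma_b^{(i)}(x)+tz>r\}\,dz.$$
This decreases continuously from one to zero in $r$. Choose $\hat r$ with $\mathbb P_n\hat g_{\hat r}=\hat\mu$, and report $\mathbb P_n(W\hat g_{\hat r})/\hat\mu$. By monotonicity,
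$$|\mathbb P_n\{W(\hat g_{\hat r}-\hat g_{r_P})\}|\lesssim|\hat\mu-\mathbb P_n\hat g_{r_P}|.$$

It therefore suffices to control $\mathbb P_n(J\hat g_{r_P})$ for $J\in\{1,W\}$. Its mean is exactly $E(Jg_P)$. Each summand of $\hat g_{r_P}(x)$ lies in $[0,1]$ and has mean $g_P(x)$, so its variance is at most $g_P(1-g_P)\le|g_P-h_q|$. By (3), the variance of $\mathbb P_n(J\hat g_{r_P})$ is at most a multiple of
$$n^{-1}+R^{-1}b^dt^\alpha\lesssim n^{-1}t^{\alpha-2}.$$
This is the square of the claimed rate.

*Last claim.* Let $\eta_0=c'n^{-(1+\alpha)/(4+\alpha)}$. If $(2+\alpha)s\ge d$, then $\eta_0$ lies in the second range and $\mathfrak R_n(\eta_0)\asymp\eta_0$. The function $\mathfrak R_n$ is nonincreasing, so every $\eta\ge0$ has $\eta+\mathfrak R_n(\eta)\gtrsim\eta_0$. ∎
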